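# WHAT REPEATED MEAN AGGREGATION RETAINS IN GNNS: DEGREE, DEPTH, AND PRIME FACTORS

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact mean of categorical messages is a vector of fractions, and at high degree its denominator carries essentially all Fisher information about the expected degree. We determine how much information survives when these fractions are averaged again. On a Poisson tree with $K$ categories, two layers retain the fraction

$$\log\frac{4(K-1)}{3K-2}$$

for almost every category distribution, as the expected degree grows outside a set of density zero. This fraction is zero for binary messages and $\log(8/7)$ for three categories. The surviving information comes from neighbors whose degrees have a very large prime factor. The limit depends on the arithmetic of the category probabilities: it is zero when they are rational, and its largest possible value is $\log(4/3)$. Three or more layers retain a vanishing fraction for every category distribution, even in exact arithmetic. Composition information survives at every fixed depth.

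## 1 Introduction

Many graph models build node features by averaging over neighbors several times. With one-hot inputs, the first round gives category proportions, and later rounds give averages of proportions with different denominators. Anonymous (2027) proved that one exact round asymptotically preserves all local information about the expected degree $\lambda$. That paper treats repeated rounds asymptotically only for Gaussian messages, whose degree signal is already gone after one round.

Adding fractions can preserve their denominators or destroy them. The sum $4/11+5/13=107/143$ displays both denominators, while $3/10+3/15=1/2$ displays neither. A second layer adds about $\lambda$ fractions, with roughly $\sqrt\lambda$ distinct denominators that share many factors.

We ask how much degree information this addition preserves. Our main contributions are:

- **The two-layer limit.** For generic or algebraic category probabilities spanning a space of dimension $r+1\ge2$ over $\mathbb Q$, the retained fraction tends to $\log\frac{4r}{3r+1}$. For rational probabilities it tends to zero (Thm. 1).
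- **A sharp ceiling.** No category distribution retains more than $\log(4/3)$ asymptotically, and the ceiling is reached for every $K\ge2$ (Thm. 2).
- **Loss at the third layer.** At depth three or more, the retained fraction of degree information vanishes, while composition is fully retained (Thm. 6; Prop. 7).

For typical messages, the retained fractions at depths $1,2,3,4,\dots$ are therefore

$$1,\qquad \log\frac{4(K-1)}{3K-2},\qquad 0,\qquad 0,\qquad\dots$$

The upper bounds apply to arbitrary readouts with unlimited precision.

## 2 Related Work

**Degree information in means.** The closest work is Anonymous (2027), from which we take the tree model, the retention ratio, and the idea of decoding a degree from a reduced denominator. Its Theorem 3 gives the first term of the sequence above. Its categorical losses come from noise, rounding, or restricted readouts, and its discrete multilayer calculation is numerical and quantized. We analyze exact categorical means at every depth.

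**Injectivity of repeated aggregation.** Xu et al. (2019) describe the multisets that a mean confuses. Rubio-Madrigal & Burkholz (2026) use iterated means as fixed features and show by example that a second hop loses information. Kojelis & Lutz (2026) obtain injectivity from sums and transcendental activations, assuming Schanuel's conjecture. These results concern collisions. They do not determine statistical loss, which is negligible at one layer despite collisions.

**Sums of fractions.** That a large prime in a denominator is hard to cancel is a classical observation about Egyptian fractions; see Martin (2000). Random reciprocal sums are studied by Liu & Sawhney (2024) and Conlon et al. (2024). Aggarwal et al. (2021) use number-theoretic encodings to extract labels from an exact loss. Our decoder starts from the same non-cancellation principle. Here, however, it yields only a noisy residue of a random count, and we must also show that the rest of the sum adds no information.

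## 3 Preliminaries and Setup

**Recursive means.** Fix $K\ge2$ and a probability vector $p\in\mathbb R^K$ with positive entries. In a depth-$L$ Poisson tree, each vertex $v$ at depth less than $L$ independently has $N_v\sim\mathrm{Pois}(\lambda)$ children. We call $N_v$ its degree. Vertices at depth $L$ carry independent one-hot messages with law $p$. Every other vertex outputs the exact mean of its children's outputs, or zero if it has no children. Let $H_L$ be the root output.

**Retention.** The complete tree has degree score and Fisher information

$$s_L=\sum_{\mathrm{depth}(v)<L}\frac{N_v-\lambda}{\lambda},\qquad I_L=\sum_{j=0}^{L-1}\lambda^{j-1}.$$

The score of a statistic is the conditional expectation of the complete score. The information in $H_L$ and the retained fraction are thus

$$F_L=\|\mathbb E[s_L\mid H_L]\|_2^2,\qquad \eta_L=F_L/I_L .$$

**Arithmetic notation.** Subscripted norms are $L^q$ or $\ell^q$ norms, while $\|x\|$ is the sup-norm distance from $x$ to the nearest integer vector. Logarithms are natural. We write $P(n)$ for the largest prime factor of $n$, with $P(0)=P(1)=1$. A set $\mathcal E\subset(0,\infty)$ has *density zero* if $\mathcal E\cap(0,x)$ has measure $o(x)$.

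The *rank* of $p$ is $r=\dim_{\mathbb Q}\mathrm{span}_{\mathbb Q}(p_1,\dots,p_K)-1$, so rank zero means that $p$ is rational. For $r\ge1$, call $p$ *Diophantine* if for every $\gamma>0$ there is $c>0$ such that

$$\|qp\|\ge c\,q^{-1/r-\gamma}\qquad\text{for all integers }q\ge1. \tag{1}$$

By Borel–Cantelli, almost every $p$ is Diophantine of rank $K-1$. Every non-rational $p$ with algebraic entries is also Diophantine. Indeed, Schmidt (1970) proves (1) for any algebraic $\alpha\in\mathbb R^r$ with $1,\alpha_1,\dots,\alpha_r$ linearly independent over $\mathbb Q$, and such an $\alpha$ can be chosen among the coordinates of $p$.

## 4 Large Prime Factors Determine What Two Layers Retain

We first state the limits, and then give the two propositions that bound them from below and above.

### 4.1 The Retained Fraction

**Theorem 1.** *There is a set $\mathcal E$ of density zero, independent of $K$ and $p$, with the following property. If $p$ is Diophantine of rank $r\ge1$, then*

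$$\eta_2\longrightarrow\log\frac{4r}{3r+1}\qquad\text{as }\lambda\to\infty,\ \lambda\notin\mathcal E. \tag{2}$$

*If $p$ is rational, then $\eta_2\to0$ as $\lambda\to\infty$, with no exceptional set.*

For almost every $p$, the limits are as follows.

| Categories $K$ | 2 | 3 | 4 | 10 | $K\to\infty$ |
|---|---|---|---|---|---|
| Limit of $\eta_2$ | 0 | 0.134 | 0.182 | 0.251 | 0.288 |

As explicit examples, $p\propto(1,\sqrt2,\sqrt3)$ gives $\log(8/7)$, whereas $p\propto(1,1,\sqrt2)$ gives zero. Since $I_2\to1$, a positive limit means that $H_2$ is more informative than the root's own degree by a factor of order $\lambda$.

Distributions that are unusually close to rational ones can retain more than (2), up to a universal ceiling.

**Theorem 2.** *For every $p$,*

$$\limsup_{\lambda\to\infty,\ \lambda\notin\mathcal E}\eta_2\le\log\tfrac43 .$$

*Equality holds whenever some coordinate of $p$ is a Liouville number.*

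Both theorems are proved in App. E. Their upper bounds remain valid when the root degree is supplied to the readout.

### 4.2 Large Primes Expose Neighbor Counts

Group the children of the root by degree. Write

$$\pi_n=e^{-\lambda}\lambda^n/n!,\qquad \mu_n=\lambda\pi_n,\qquad z_n=(n-\lambda)/\sqrt\lambda .$$

Let $M_n$ count the children of degree $n$, and let $S_n$ be the sum of the messages below them. The pairs $(M_n,S_n)$ are independent, with $M_n\sim\mathrm{Pois}(\mu_n)$ and $S_n\mid M_n\sim\mathrm{Mult}(nM_n,p)$. When the root degree $N=\sum_nM_n$ is positive,

$$H_2=T/N,\qquad T=\sum_{n\ge1}S_n/n .$$

The variables $\xi_n=(M_n-\mu_n)/\sqrt{\mu_n}$ are orthonormal. The root's term in $s_2$ has variance $1/\lambda$, and the other terms sum to

$$Z=\sum_n\sqrt{\pi_n}\,z_n\xi_n .\qquad\text{Hence}\qquad \eta_2=\|\mathbb E[Z\mid H_2]\|_2^2+o(1). \tag{3}$$

So the question is which counts $M_n$ can be learned from $H_2$.

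The following count motivates the proofs. Suppose $n=gq$ for a large prime $q$. Then $T$ reveals $S_n\bmod q$, which is an observation of $gM_np$ modulo $\mathbb Z^K$ with noise of size $g\lambda^{-1/4}$. There are about $\lambda^{1/4}$ plausible values of $M_n$. Their images lie in an $r$-dimensional subgroup of the torus, typically $\lambda^{-1/(4r)}$ apart. They should therefore be distinguishable when

$$g<\lambda^{\beta},\qquad \beta=\frac{r-1}{4r}.$$

The share of integers $n$ with a prime factor above $n^{1-\beta}$ is $-\log(1-\beta)$, which is the constant in (2).

To make this precise, fix a rational $\epsilon\in(0,1/100)$ and put $\delta=\epsilon/(10K)$. We say that *most* integers $g$ in a range have a property if the reciprocals of the exceptions sum to $o(1)$. Call $g$ **resolving** if

$$\|gkp\|>g\lambda^{-1/4+\delta}\quad\text{for every integer }k\in[\lambda^{1/4-\delta},\lambda^{1/4+\delta}]. \tag{4}$$

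**Proposition 3.** *Let $\epsilon<\beta\le1/4$. Suppose that most $g\le2\lambda^{\beta-\epsilon}$ are resolving along a sequence $\lambda\to\infty$ outside $\mathcal E$. Then, along that sequence, $\liminf\eta_2\ge-\log(1-\beta+\epsilon)$.*

The proof in App. B constructs an explicit decoder.

### 4.3 Common Divisors Hide Neighbor Counts

If $g$ divides both $n$ and $m$, multiples of $1/g$ can move between $S_n/n$ and $S_m/m$ without changing their sum. Such a move can imitate a transfer of $k$ children from one degree to the other. The next lemma, proved in App. C, quantifies the resulting loss.

**Lemma 4.** *Let $n,m\in[\lambda/2,2\lambda]$ be multiples of $g$, and let $B\sim\mathrm{Bin}(t,\theta)$ with $\theta\in[\tau,1-\tau]$, $\tau>0$. Given $B$, draw $S\sim\mathrm{Mult}(nB,p)$ and $S'\sim\mathrm{Mult}(m(t-B),p)$ independently, and set $Y=S/n+S'/m$. For every integer $k\ge1$,*

$$\|\mathbb E[B-t\theta\mid Y]\|_2^2\le C(kt)^{2/3}+Ct\left(\frac{\sqrt\lambda\,\|gkp\|}{gk}+\frac1{\sqrt\lambda}\right)^{2/3}, \tag{5}$$

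*where $C$ depends only on $p$ and $\tau$.*

At depth two, $t$ has order $\sqrt\lambda$. Accordingly, call $g$ **hiding** if

$$\|gkp\|\le gk\lambda^{-1/2-\delta}\quad\text{for some integer }k\in[1,\lambda^{1/4-\delta}]. \tag{6}$$

**Proposition 5.** *Let $0\le\beta\le1/4$. Suppose that most $g\in[\lambda^{\beta+\epsilon},\sqrt\lambda]$ are hiding as $\lambda\to\infty$ outside $\mathcal E$. Then, in that limit, $\limsup\eta_2\le-\log(1-\beta)+50\epsilon$.*

The proof in App. D joins almost all degrees without a very large prime factor by short chains of hiding divisors. A readout must respond almost equally to all of these degrees, so their contributions to the score cancel.

## 5 A Third Layer Removes the Degree Signal

At depth three, about $\lambda$ vertices share a typical combination of parent degree and own degree. For $t$ of this size, Lemma 4 is effective even with $g=1$, and large prime factors no longer protect the counts.

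**Theorem 6.** *For every $p$ and every fixed $L\ge3$, $\eta_L\to0$ as $\lambda\to\infty$.*

The loss affects degree only. Let $E_L$ be the Fisher matrix of $H_L$ for $(\lambda,p)$, multiplied on both sides by the inverse square root of the complete Fisher matrix.

**Proposition 7.** *For every $p$ and every fixed $L$, $E_L-\mathrm{diag}(\eta_L,1,\dots,1)\to0$ as $\lambda\to\infty$.*

In particular, treating $p$ as a nuisance parameter does not change the limits above. Both proofs are in App. F.

## 6 Conclusion

Exact arithmetic preserves the full degree signal for only one layer. A second layer keeps the part attached to degrees with very large prime factors, and the arithmetic of $p$ sets how large those factors must be. A third layer keeps a vanishing fraction.

**Limitations.** The results are asymptotic and concern iterated means without nonlinear updates. We report no experiments, and we do not determine the decay rate in Thm. 6. Removing $\mathcal E$ from our lower bound would require many integers within $O(\sqrt\lambda)$ of every large $\lambda$ to have a prime factor above $\lambda^{3/4}$. For even one integer in $[x,x+\sqrt x]$, the best exponents we know are $0.7428$ (Baker & Harman, 2009) and, in a preprint, $0.7437$ (Li, 2025).

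---

**Appendix overview.** App. A constructs $\mathcal E$. App. B proves the lower bound, and Apps. C–D prove the upper bound. App. E locates the threshold between resolving and hiding. App. F treats deeper trees and composition.

Throughout, $R\ge1$ is fixed, $\lambda$ is large, and constants may depend on $p,\epsilon,R$. Let $X$ be the power of two with $X\le\lambda<2X$, and define

$$W=\{n:|z_n|\le R\},\qquad V=\{n:|z_n|\le\log\lambda\},\qquad u_n=\frac{\log P(n)}{\log\lambda}.$$

On $W$ we have $\pi_n\asymp\lambda^{-1/2}$ and $\mu_n\asymp\lambda^{1/2}$. For a standard normal $\zeta$, put $\kappa_R=\mathbb E[\zeta^2;|\zeta|\le R]$.

We use two elementary facts repeatedly. An integer of size $\lambda^{O(1)}$ has $\lambda^{o(1)}$ divisors. Also, each $g\le\sqrt\lambda$ has $\asymp\sqrt\lambda/g$ multiples in $W$, so

$$\text{a set of integers }g\le\sqrt\lambda\text{ with }\textstyle\sum1/g=o(1)\text{ has }o(\sqrt\lambda)\text{ multiples in }W. \tag{7}$$

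## A Arithmetic of the Degree Window

We need three properties of the integers near $\lambda$. The first gives the constant in (2), the second connects the degrees that cannot be decoded, and the third is used to recover $N$.

Let $\rho$ be Dickman's function, and let $U$ satisfy $\Pr(U\le u)=\rho(1/u)$ for $0<u\le1$. Its density is $\rho(1/u-1)/u\le1/u$, and $\Pr(U>u)=-\log u$ for $u\in[1/2,1]$.

Put $A=X^{1/8+\epsilon/8}$. Let $\mathcal T_g$ be the set of integer triples $(m,a_1,a_2)$ with

$$\lambda<m\le\lambda+\sqrt X,\qquad A<a_1,a_2\le2A,\qquad ga_1a_2\mid m .$$

Call $g$ *linked* if $|\mathcal T_g|\ge\sqrt X/(10g)$. Call a prime $q$ *awkward* if some power $q^j>\sqrt X$ with $j\ge2$ divides an element of $V$.

**Lemma 8.** *There is a set $\mathcal E$ of density zero such that, as $\lambda\to\infty$ outside $\mathcal E$:*

1. *For $n\sim\mathrm{Pois}(\lambda)$, $(z_n,u_n)$ converges in law to $(\zeta,U)$, with $\zeta$ and $U$ independent.*
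2. *For each rational $\epsilon\in(0,1/100)$, most $g\le X^{1/2-\epsilon}$ are linked.*
3. *$\sum_{q\text{ awkward}}(\log q)/q=o(\log\lambda)$.*

*Proof.* The assertions amount to countably many limits. By a diagonal argument, it suffices to prove each limit, to any fixed accuracy, outside a set of density zero.

(1) Corollary 6 of Matomäki & Radziwiłł (2016) states the following. If $\psi(x)\to\infty$ and $u>0$ is fixed, then for almost all $x$ the interval $[x,x+\psi(x)]$ contains $(\rho(1/u)+o(1))\psi(x)$ integers with $P(n)\le x^u$.

Apply it with $x=\lambda+a\sqrt\lambda$ and $\psi(x)=(b-a)\sqrt x$, for rational $a<b$ and $u$. The change of variable has derivative tending to one, so it preserves density zero. The Poisson local limit theorem and the continuity of $\rho$ give the claim.

(2) We use a variance calculation of the kind in Friedlander (1982). Fix $g\le X^{1/2-\epsilon}$, and put $\ell=\lfloor\sqrt X/g\rfloor$ and $Q=4A^2$. Let $c_d\le X^{o(1)}$ count the representations $d=a_1a_2$ with $A<a_i\le2A$. For integer $y$, define

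$$\Delta_d(y)=\#\{y<h\le y+\ell:\ d\mid h\}-\ell/d,\qquad \Delta=\sum_{d\le Q}c_d\Delta_d .$$

Taking $m=gh$ shows that

$$|\mathcal T_g|\ge\ell\sum_dc_d/d+\Delta(\lfloor\lambda/g\rfloor).$$

Since $\sum_d c_d/d\to(\log2)^2>0.48$, an unlinked $g$ has $|\Delta(\lfloor\lambda/g\rfloor)|\ge\ell/4$.

Let a bar denote the average over a full period in $y$, and let $e=\gcd(d,d')$. Given $y\bmod e$, the residues modulo $d$ and $d'$ are independent, and $\Delta_d$ has conditional mean $(e/d)\Delta_e$. Moreover, $\Delta_e$ is a centered Bernoulli variable whose parameter is the fractional part of $\ell/e$. Hence

$$\overline{\Delta_d\Delta_{d'}}=\frac{e^2}{dd'}\overline{\Delta_e^2}\le\frac{\ell e}{dd'} .$$

As $\sum_{d,d'\le Q}\gcd(d,d')/(dd')\le(1+\log Q)^3$, we get $\overline{\Delta^2}\le\ell X^{o(1)}$.

The Fourier frequencies of $\Delta$ are fractions with denominator at most $Q$, so they are $Q^{-2}$-separated. The dual large sieve (Montgomery & Vaughan, 1973) bounds the sum of $\Delta^2$ over any $J$ consecutive integers by $(J+Q^2)\overline{\Delta^2}$. Here $Q^2=16X^{1/2+\epsilon/2}\le X/g$. The average of $\Delta(\lfloor\lambda/g\rfloor)^2$ over $\lambda\in[X,2X)$ is therefore at most $\ell X^{o(1)}$.

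By Chebyshev's inequality, $g$ is unlinked for a fraction at most $X^{o(1)}/\ell\le X^{-\epsilon+o(1)}$ of these $\lambda$. Sum over $g$ with weights $1/g$ and apply Markov's inequality.

(3) Only powers $q^j\le3X$ matter. Such a power has a multiple in $V$ for a fraction at most $\min(1,C\sqrt X\log X/q^j)$ of $\lambda\in[X,2X)$. Mertens' estimate gives, uniformly in $j\ge2$,

$$\sum_{q^j>\sqrt X}\frac{\log q}{q}\min\Big(1,\frac{C\sqrt X\log X}{q^j}\Big)=O(\log\log X).$$

Primes $q\le e^{\sqrt{\log X}}$ contribute $O(\sqrt{\log X})$ in total, and larger primes have $j\le2\sqrt{\log X}$. The sum in assertion 3 thus has average $O(\sqrt{\log X}\log\log X)$. Markov's inequality finishes the proof. □

## B Proof of the Decoding Bound

The decoder first undoes the division by $N$. It then reads one residue for each large prime and converts that residue into an estimate of a count. Let $\Lambda$ be the least common multiple of the elements of $V$.

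**Lemma 9.** *As $\lambda\to\infty$ outside $\mathcal E$, some function of $H_2$ and $\lambda$ equals $N$ with probability tending to one.*

*Proof.* Let $W'=\{n:|z_n|\le\log\log\lambda\}$, on which $\mu_n\ge\lambda^{1/2-o(1)}$. Let $\Omega$ be the event that $N\in W'$, that $M_n\ge1$ for all $n\in W'$, and that $M_n=0$ for all $n\notin V$. This event depends only on the tree, and $\Pr(\Omega)\to1$.

On $\Omega$, the first coordinate $J$ of $\Lambda T$ is an integer. The first coordinate of $\Lambda H_2$ has reduced denominator $N/G$, where $G=\gcd(N,J)$. If $G\le\lambda^{1/3}$, then $N$ is the only multiple of this denominator in $V$. By Markov's inequality, it suffices to show that $\mathbb E[\log G;\Omega]=o(\log\lambda)$. Summing over primes $q$,

$$\log G\le\sum_q\sum_{j\ge2}\mathbf 1\{q^j\mid N\}\log q+\sum_q\mathbf 1\{q\mid N,\ q\mid J\}\log q. \tag{8}$$

A unimodal law on $\mathbb Z$ with largest atom $a$ gives each residue class modulo $d$ mass at most $1/d+a$, because its superlevel sets are intervals. Thus $\Pr(d\mid N)\le1/d+C\lambda^{-1/2}$. The first sum in (8) therefore contributes at most

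$$\sum_{j\ge2,\ q^j\le2\lambda}(q^{-j}+C\lambda^{-1/2})\log q=O(1).$$

Awkward primes satisfy $q\le\sqrt{2\lambda}$, so $\Pr(q\mid N)\le C/q$. By Lemma 8(3), they contribute $o(\log\lambda)$ to the second sum.

Now condition on a tree in $\Omega$, and let $q\mid N$ be a prime that is not awkward. Let $q^j$ be its exact power in $\Lambda$. Some $n\in W'$ is divisible by $q^j$: if $j=1$ take $n=N$, and otherwise use $q^j\le\sqrt X$. Then $q\nmid\Lambda/n$.

Given all $S_{n'}$ with $n'\ne n$, the event $q\mid J$ confines the first coordinate of $S_n$ to one class modulo $q$. That coordinate is binomial with at least $\lambda/2$ trials, so the event has probability at most $1/q+C\lambda^{-1/2}$. The remaining contribution to (8) is at most

$$\sum_{q\mid N}(1/q+C\lambda^{-1/2})\log q=o(\log\lambda),$$

since $N$ has $O(\log\lambda/\log\log\lambda)$ distinct prime factors. □

*Proof of Proposition 3.* Let $\mathcal R$ consist of the $n\in W$ for which $u_n\ge1-\beta+\epsilon$ and $n/P(n)$ is resolving. The first condition gives $n/P(n)\le2\lambda^{\beta-\epsilon}$, so by (7) the second discards only $o(\sqrt\lambda)$ integers. Lemma 8(1) yields

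$$\sum_{n\in\mathcal R}\pi_nz_n^2\longrightarrow-\kappa_R\log(1-\beta+\epsilon). \tag{9}$$

Fix $n\in\mathcal R$, write $n=gq$ with $q=P(n)>\lambda^{3/4}$, and let $\bar S_n=S_n\bmod q$. The only multiple of $q$ in $V$ is $n$, and $q^2\nmid n$. So on $\Omega$,

$$\Lambda T\equiv(\Lambda/n)S_n\pmod q,\qquad q\nmid\Lambda/n .$$

By Lemma 9, all the residues $(\bar S_n)_{n\in\mathcal R}$ can be recovered simultaneously from $H_2$ with probability $1-o(1)$.

Let $\widehat M_n$ be the least integer $a$ satisfying

$$|a-\mu_n|\le\tfrac12\lambda^{1/4+\delta},\qquad \|\bar S_n/q-gap\|\le\tfrac12g\lambda^{-1/4+\delta},$$

and set $\widehat M_n=\mu_n$ if there is none. The choice $a=M_n$ meets the second condition whenever $\|S_n-nM_np\|_\infty\le\frac12n\lambda^{-1/4+\delta}$. By Poisson concentration and Hoeffding's inequality with $O(\lambda^{3/2})$ trials, it meets both conditions except with probability $O(e^{-c\lambda^{2\delta}})$.

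When it does, $k=|\widehat M_n-M_n|$ satisfies $k\le\lambda^{1/4+\delta}$ and $\|gkp\|\le g\lambda^{-1/4+\delta}$. Then (4) forces $k<\lambda^{1/4-\delta}$. Bounding the failure event by Cauchy–Schwarz gives $\mathbb E(\widehat M_n-M_n)^2=o(\mu_n)$. Hence $\|\mathbb E[\xi_n\mid\bar S_n]\|_2\to1$ uniformly on $\mathcal R$.

Put $h=\mathbb E[Z\mid(\bar S_n)_{n\in\mathcal R}]$. By independence,

$$\|h\|_2^2=(1-o(1))\sum_{n\in\mathcal R}\pi_nz_n^2 .$$

The compound Poisson variable $Z$ has variance one and fourth cumulant $O(1/\lambda)$, so $\mathbb Eh^4\le\mathbb EZ^4\le C$. Let $h_b$ be $h$ clipped to $[-b,b]$. With probability $1-o(1)$ it agrees with a function of $H_2$ bounded by $b$. Therefore, for fixed $b$,

$$\|\mathbb E[Z\mid H_2]\|_2^2\ge2\mathbb E[Zh_b]-\mathbb Eh_b^2-o(1)=\|h\|_2^2-\|h-h_b\|_2^2-o(1).$$

Since $\|h-h_b\|_2^2\le C/b^2$, the result follows from (3) and (9) on letting $b\to\infty$ and $R\to\infty$. □

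## C Proof of the Two-Degree Comparison

We show that changing $B$ by $k$ barely changes the law of $Y$. Summation by parts then turns this into a bound on the posterior mean of $B$.

*Proof of Lemma 4.* The left side of (5) is at most $t$. We may therefore assume that $t$ exceeds a large constant and that $k\le\sqrt t$. Put

$$\omega=\frac k{\sqrt t}+\frac{\sqrt\lambda\,\|gkp\|}{gk}+\frac1{\sqrt\lambda}.$$

Lemma 3.1 of Ouimet (2021) concerns the first $K-1$ coordinates of $\mathrm{Mult}(s,p)$ plus independent uniform noise on $(-\frac12,\frac12)^{K-1}$. It states that their law is within $Cs^{-1/2}$ in total variation of the Gaussian with the multinomial's mean and covariance. Adding this noise preserves total variation between lattice laws. Comparing the two Gaussians, we obtain, for $w\in\mathbb Z^K$ with coordinate sum $u$ and $|u|\le s/2$,

$$\mathrm{TV}\big(\mathrm{Mult}(s,p)+w,\ \mathrm{Mult}(s+u,p)\big)\le C\left(\frac{\|w-up\|_\infty+1}{\sqrt s}+\frac{|u|}s\right). \tag{10}$$

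Choose $j\in\mathbb Z^K$ with coordinate sum $gk$ by rounding the first $K-1$ coordinates of $gkp$. Then $\|j-gkp\|_\infty\le K\|gkp\|$. The translation

$$(S,S')\mapsto\big(S+(n/g)j,\ S'-(m/g)j\big)$$

leaves $Y$ unchanged. For $a\in[\tau t/2,(1-\tau/2)t]$, apply (10) with $(s,u)=(na,nk)$ and with $(s,u)=(m(t-a),-mk)$. This gives

$$\mathrm{TV}\big(\mathcal L(Y\mid B=a),\mathcal L(Y\mid B=a+k)\big)\le C\left(\sqrt{\frac\lambda t}\frac{\|gkp\|}g+\frac1{\sqrt{\lambda t}}+\frac kt\right)\le\frac{Ck\omega}{\sqrt t}. \tag{11}$$

Let $b$ be the mass function of $\mathrm{Bin}(t-1,\theta)$, and write $\nabla b(a)=b(a-1)-b(a)$. Direct calculation gives

$$\nabla b(a)=\Pr(B=a)\,\frac{a-t\theta}{t\theta(1-\theta)} .$$

Thus $\|\nabla b\|_1\le C/\sqrt t$. Writing $b$ as a convolution of two binomial laws of about half the size gives $\|\nabla^2b\|_1\le C/t$. Telescoping twice yields

$$\|b(\cdot-k)-b-k\nabla b\|_1\le Ck^2/t .$$

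For any $f$ with $|f|\le1$, let $\Phi(a)=\mathbb E[f(Y)\mid B=a]$, extended by zero outside $[0,t]$. Then

$$\frac{k\,|\mathbb E[(B-t\theta)f(Y)]|}{t\theta(1-\theta)}\le\sum_ab(a)\,|\Phi(a+k)-\Phi(a)|+\frac{Ck^2}t\le\frac{Ck\omega}{\sqrt t}.$$

The last step uses (11), together with the fact that $b$ has mass $O(1/t)$ outside the range of (11).

Consequently $h=\mathbb E[B-t\theta\mid Y]/\sqrt t$ has $\|h\|_1\le C\omega$. Jensen's inequality gives $\|h\|_4\le C$. By Hölder's inequality, $\|h\|_2^2\le\|h\|_1^{2/3}\|h\|_4^{4/3}\le C\omega^{2/3}$, which implies (5). □

## D Proof of the Hiding Bound

We measure how the optimal readout responds to each degree. After a few degrees are deleted, this response is nearly equal on any two degrees that share a hiding divisor. We then show that the deletions leave almost all relevant degrees connected by short walks.

Let $f=\mathbb E[Z\mid N,T]$, so that $\eta_2\le\|f\|_2^2+o(1)$. Define

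$$\phi(n)=\frac{\mathbb E[f\xi_n]}{\sqrt{\pi_n}}=\sqrt\lambda\;\mathbb E\Big[f\Big(\frac{M_n}{\mu_n}-1\Big)\Big].$$

The identity $\|f\|_2^2=\mathbb E[fZ]$ and Bessel's inequality give

$$\|f\|_2^2=\sum_n\pi_nz_n\phi(n),\qquad\sum_n\pi_n\phi(n)^2\le\|f\|_2^2\le1. \tag{12}$$

Call two elements of $W$ *adjacent* if they have a common hiding divisor. Taking $k=\lfloor\lambda^{1/4-\delta}\rfloor$ in (6) and using $\|\cdot\|\le1/2$ shows that, for every $p$,

$$\text{every }g\ge\lambda^{1/4+2\delta}\text{ is hiding}. \tag{13}$$

**Lemma 10.** *For every large $\lambda$ there is $\mathcal D\subset W$ with $|\mathcal D|\le C\lambda^{1/2-\delta/3}$ such that $|\phi(n)-\phi(m)|\le\lambda^{-\delta/6}$ for all adjacent $n,m\in W\setminus\mathcal D$.*

*Proof.* For a pair $e=\{n,m\}$ of distinct adjacent degrees, put $t=M_n+M_m$ and $\theta=\mu_n/(\mu_n+\mu_m)$. Given $t$, the count $M_n$ is $\mathrm{Bin}(t,\theta)$, and $\theta$ is bounded away from $0$ and $1$. Define

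$$D_e=\frac{M_n}{\mu_n}-\frac{M_m}{\mu_m}=\Big(\frac1{\mu_n}+\frac1{\mu_m}\Big)(M_n-t\theta),\qquad h_e=\mathbb E\Big[D_e\,\Big|\,t,\ \frac{S_n}n+\frac{S_m}m\Big].$$

Apply Lemma 4 given $t$, with $k$ from (6), and average using $\mathbb Et\asymp\sqrt\lambda$ and Jensen's inequality. This gives $\|h_e\|_2^2\le C\lambda^{-1/2-2\delta/3}$.

The pair $(N,T)$ is a function of the two conditioning variables and of the independent data at other degrees. Hence

$$\phi(n)-\phi(m)=\sqrt\lambda\,\mathbb E[fD_e]=\sqrt\lambda\,\mathbb E[fh_e].$$

For disjoint pairs, the $h_e$ are independent and centered. By Bessel's inequality, every family of disjoint adjacent pairs satisfies

$$\sum_{\{n,m\}}(\phi(n)-\phi(m))^2\le C\lambda^{1/2-2\delta/3}.$$

Take a maximal such family among the adjacent pairs with $|\phi(n)-\phi(m)|>\lambda^{-\delta/6}$. It has at most $C\lambda^{1/2-\delta/3}$ members. By maximality, their union is a valid $\mathcal D$. □

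**Lemma 11.** *Let $\mathcal S\subset W$ have size $\asymp\sqrt\lambda$. Suppose that each $n\in\mathcal S$ has a divisor $g(n)\le X^{1/2-\epsilon}$ that is hiding and linked. Then there is a number $c_\lambda$ such that $|\phi(n)-c_\lambda|\le5\lambda^{-\delta/6}$ for all but $o(\sqrt\lambda)$ elements of $\mathcal S$.*

*Proof.* Give each $n\in\mathcal S$ weight $\lambda^{-1/2}$, and split that weight equally among the triples $(m,a_1,a_2)\in\mathcal T_{g(n)}$. This defines a measure $\nu$ on tuples $(n,m,a_1,a_2)$, of total mass $O(1)$.

The integers with $g(n)=g$ have total weight $O(1/g)$. A fixed triple therefore receives mass at most

$$\sum_{g\mid m}\frac Cg\cdot\frac{10g}{\sqrt X}\le\lambda^{-1/2+o(1)} .$$

Every triple has $a_1a_2\mid m$. So each value of $m$ has mass at most $\lambda^{-1/2+o(1)}$, and each value of $(a_1,a_2)$ has mass at most $A^{-2}\lambda^{o(1)}$.

Take $(n,m_0,a_1,a_2)$ and $(n',m_3,a_3,a_4)$ under $\nu\otimes\nu$. Choose $m_1$ uniformly among the multiples of $a_1a_2a_3$ in $W$, and $m_2$ uniformly among the multiples of $a_2a_3a_4$ in $W$. There are $\asymp\sqrt\lambda/A^3$ choices for each, because $8A^3\le\sqrt\lambda$. Consecutive terms of

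$$n,\ m_0,\ m_1,\ m_2,\ m_3,\ n'$$

share the divisors $g(n)$, $a_1a_2$, $a_2a_3$, $a_3a_4$ and $g(n')$, respectively. The middle three exceed $X^{1/4+\epsilon/4}$ and are hiding by (13). Consecutive terms are thus adjacent.

Each value of $(a_1,a_2,a_3)$ has mass at most $A^{-3}\lambda^{o(1)}$. By the divisor bound, each value of $m_1$ then has mass at most $\lambda^{-1/2+o(1)}$. The same holds for $m_2$, and we have already shown it for the other four terms. The walks meeting $\mathcal D$ therefore have total mass at most $|\mathcal D|\lambda^{-1/2+o(1)}=o(1)$.

Each pair $(n,n')$ has mass $1/\lambda$. So all but $o(\lambda)$ pairs are joined by a walk of length five that avoids $\mathcal D$. Some $n'$ is then joined to all but $o(\sqrt\lambda)$ elements of $\mathcal S$. Take $c_\lambda=\phi(n')$ and apply Lemma 10. □

*Proof of Proposition 5.* Define

$$\mathcal J=[0,\tfrac14-3\epsilon]\cup[\tfrac14+\epsilon,\tfrac12-2\epsilon]\cup[\tfrac12+2\epsilon,1-\beta-2\epsilon].$$

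Every $n\in W$ with $u_n\in\mathcal J$ has a divisor $g(n)\in[\lambda^{\beta+\epsilon},X^{1/2-\epsilon}]$. For the first interval, multiply prime factors of $n$ until the product first exceeds $\lambda^{1/4+\epsilon}$. For the second, take $P(n)$. For the third, take $n/P(n)$.

By the hypothesis, Lemma 8(2) and (7), this divisor is hiding and linked for all but $o(\sqrt\lambda)$ such $n$. Lemmas 8(1) and 11 now give a set $\mathcal S'$ on which $\phi=c_\lambda+o(1)$ uniformly, and which differs from $\{n\in W:u_n\in\mathcal J\}$ in $o(\sqrt\lambda)$ elements. The second part of (12) forces $c_\lambda=O(1)$. By Lemma 8(1),

$$\sum_{n\in\mathcal S'}\pi_nz_n\to0,\qquad\sum_{n\in\mathcal S'}\pi_nz_n^2\to\kappa_R\Pr(U\in\mathcal J).$$

Thus $\mathcal S'$ contributes $o(1)$ to the first sum in (12). Applying Cauchy–Schwarz to the other terms, and using $\sum_n\pi_nz_n^2=1$, gives

$$\|f\|_2^2\le\|f\|_2\Big(1-\sum_{n\in\mathcal S'}\pi_nz_n^2\Big)^{1/2}+o(1). \tag{14}$$

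Letting $\lambda\to\infty$ and then $R\to\infty$, we obtain $\limsup\|f\|_2^2\le\Pr(U\notin\mathcal J)$. The set $[0,1-\beta]\setminus\mathcal J$ has length $10\epsilon$, and the density of $U$ on it is at most $5$. Hence $\Pr(U\notin\mathcal J)\le-\log(1-\beta)+50\epsilon$. □

## E Proofs of the Two-Layer Theorems

It remains to decide which integers resolve and which hide. For Diophantine $p$, one spacing estimate settles both questions.

**Lemma 12.** *Let $p$ be Diophantine of rank $r\ge1$, and let $\beta=(r-1)/(4r)$. Then most $g\le2\lambda^{\beta-\epsilon}$ are resolving, and most $g\in[\lambda^{\beta+\epsilon},\sqrt\lambda]$ are hiding.*

*Proof.* Choose coordinates $\alpha\in\mathbb R^r$ of $p$ such that $1,\alpha_1,\dots,\alpha_r$ is a basis of the rational span of its entries. For some fixed integer $D\ge1$, the entries of $Dp$ are integer combinations of this basis. Hence, for all integers $q$,

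$$\|q\alpha\|\le\|qp\|,\qquad\|Dqp\|\le C\|q\alpha\|. \tag{15}$$

In particular, $\alpha$ also satisfies (1). For $1\le Q\le4\lambda$, the points $q\alpha$ with $0\le q\le Q$ are therefore $\sigma$-separated in $\mathbb R^r/\mathbb Z^r$, where $\sigma=Q^{-1/r}\lambda^{-o(1)}$. It follows that

$$\#\{1\le q\le Q:\|q\alpha\|\le x\}\le Qx^r\lambda^{o(1)}. \tag{16}$$

Indeed, the set is empty if $x<\sigma$, and otherwise a volume comparison bounds its size by $(3x/\sigma)^r$.

We claim that most $g\le\sqrt\lambda$ satisfy

$$\|gk\alpha\|\ge\lambda^{-\delta}k^{-1/r}\qquad\text{for all }1\le k\le\sqrt\lambda. \tag{17}$$

Consider violations with $g\in[G,2G)$ and $k\in[J,2J)$. By (16) with $Q=4GJ$ and $x=\lambda^{-\delta}J^{-1/r}$, the product $gk$ takes at most $G\lambda^{-r\delta+o(1)}$ values. The divisor bound gives the same estimate for the number of $g$. Summing $1/g$ over the $O(\log^2\lambda)$ dyadic ranges proves the claim.

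Suppose that $g\le2\lambda^{\beta-\epsilon}$ satisfies (17). For $1\le k\le\lambda^{1/4+\delta}$,

$$\|gkp\|\ge\lambda^{-1/(4r)-2\delta}>2\lambda^{-1/(4r)-\epsilon+\delta}\ge g\lambda^{-1/4+\delta}.$$

So $g$ is resolving.

Suppose instead that $g\ge\lambda^{\beta+\epsilon}$ satisfies (17), and put $Q=\lambda^{1/4-\delta}/D$. Dirichlet's theorem gives $1\le k_0\le Q$ with $\|gk_0\alpha\|\le CQ^{-1/r}$. By (17), $k_0\ge cQ\lambda^{-r\delta}$. For $k=Dk_0\le\lambda^{1/4-\delta}$, (15) gives

$$\frac{\|gkp\|}{gk}\le\frac{CQ^{-1-1/r}\lambda^{r\delta}}g\le C\lambda^{-1/2-\epsilon+(r+2)\delta}\le\lambda^{-1/2-\delta},$$

because $(r+3)\delta<\epsilon$. So $g$ is hiding. □

*Proof of Theorem 1.* For Diophantine $p$, combine Lemma 12 with Propositions 3 and 5, and let $\epsilon\to0$. The limit is $-\log(1-\beta)=\log\frac{4r}{3r+1}$. When $r=1$, only the upper bound is needed.

For rational $p$, taking $k$ to be a common denominator shows that $g=1$ is hiding. All elements of $W$ are then adjacent. By Lemma 10, $\phi$ is constant up to $o(1)$ on $\mathcal S'=W\setminus\mathcal D$. The Poisson local limit theorem gives $\sum_{\mathcal S'}\pi_nz_n\to0$ and $\sum_{\mathcal S'}\pi_nz_n^2\to\kappa_R$. Thus (14) holds without Lemma 8, and $\limsup\eta_2\le1-\kappa_R$ for every $R$. □

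*Proof of Theorem 2.* By (13), Proposition 5 applies to every $p$ with $\beta=1/4$. Letting $\epsilon\to0$ gives the upper bound.

Suppose that $p_1$ is a Liouville number. There is then a sequence of fractions $a/b$ with $\vartheta=|p_1-a/b|\to0$, $\vartheta>0$, and $\log b=o(\log(1/\vartheta))$. Define $x$ by $x^{-1/2+3\delta}=\vartheta$, and choose $\lambda\in[x,2x]\setminus\mathcal E$, which is possible for large $x$. Then $b=\lambda^{o(1)}$.

For $g\le2\lambda^{1/4-\epsilon}$ and $k$ in the range of (4), we have $bgk\vartheta\le\lambda^{4\delta-\epsilon+o(1)}<1/2$. Consequently,

$$\|gkp\|\ge\|bgkp_1\|/b=gk\vartheta\ge g\lambda^{-1/4+2\delta}.$$

All these $g$ are resolving. Proposition 3 gives $\limsup\eta_2\ge-\log(3/4+\epsilon)$, and $\epsilon$ is arbitrarily small. □

## F Proofs for Deeper Trees and Composition

At depth three, we pair each degree with its reflection about $\lambda$. Almost all of the score lies in the differences within these pairs, and Lemma 4 hides those differences. Greater depths follow by data processing.

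*Proof of Theorem 6.* First let $L=3$. Let $M_{n,m}$ count the depth-two vertices of degree $m$ whose parent has degree $n$, and let $S_{n,m}$ be the sum of the messages below them. Then $\mathbb EM_{n,m}=n\mu_n\pi_m$, and for $N>0$,

$$H_3=\frac1N\sum_{n,m\ge1}\frac{S_{n,m}}{nm}.$$

The normalized score $s_3/\sqrt{I_3}$ differs by $o(1)$ in $L^2$ from

$$Z_3=\lambda^{-1}\sum_{n,m}M_{n,m}z_m,$$

which has mean zero and variance one.

For $n\in W$ and $1\le j\le R\sqrt\lambda$, write $e=(n,j)$ and $m_\pm=\lfloor\lambda\rfloor\pm j$. Define

$$B_e=M_{n,m_+},\qquad t_e=M_{n,m_+}+M_{n,m_-},\qquad Y_e=\frac{S_{n,m_+}}{m_+}+\frac{S_{n,m_-}}{m_-}.$$

Let $\mathcal F$ record the degrees of the root and its children, all the totals $t_e$, and $(M_{n,m},S_{n,m})$ for every unpaired cell. Let $\mathcal G$ record in addition all the $Y_e$. Then $H_3$ is $\mathcal G$-measurable.

Given $\mathcal F$, the pairs $(B_e,Y_e)$ are independent. Each has the law in Lemma 4 with $g=1$, $t=t_e$ and $\theta_e=\pi_{m_+}/(\pi_{m_+}+\pi_{m_-})$. Uniformly in $e$, we have $\theta_e\to1/2$ and $\mathbb Et_e\asymp\lambda$.

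Fix $\gamma>0$. The integers $k$ with $\|kp\|<\gamma^2$ have bounded gaps, since they are return times of a rotation of a compact group. For large $\lambda$, one of them lies in $[\gamma\sqrt\lambda,2\gamma\sqrt\lambda]$. With this $k$, Lemma 4 and Jensen's inequality give

$$\|\mathbb E[B_e-t_e\theta_e\mid\mathcal G]\|_2^2\le C\gamma^{2/3}\lambda .$$

Since $\gamma$ is arbitrary, $\mathbb E\,\mathrm{Var}(B_e\mid\mathcal G)=(\frac14+o(1))\mathbb Et_e$ uniformly in $e$.

The difference $Z_3-\lambda^{-1}\sum_e(2j/\sqrt\lambda)B_e$ is $\mathcal F$-measurable, and the $B_e$ remain independent given $\mathcal G$. Hence

$$\mathbb E\,\mathrm{Var}(Z_3\mid\mathcal G)=(1+o(1))\sum_{n\in W}\frac{n\mu_n}{\lambda^2}\sum_{j\le R\sqrt\lambda}\frac{j^2}\lambda(\pi_{m_+}+\pi_{m_-})\longrightarrow\Pr(|\zeta|\le R)\,\kappa_R .$$

Since $1-\eta_3\ge\mathbb E\,\mathrm{Var}(Z_3\mid\mathcal G)-o(1)$, letting $R\to\infty$ proves that $\eta_3\to0$.

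For $L>3$, the output $H_L$ is a function of the root degree and its children's outputs. That observation has information $1/\lambda+\lambda F_{L-1}$, while $I_L=1/\lambda+\lambda I_{L-1}$. Therefore $\eta_L\le\eta_{L-1}+1/(\lambda I_L)$, and induction completes the proof. □

*Proof of Proposition 7.* Fix a composition direction $v\ne0$ with $\sum_bv_b=0$, and put $\psi(x)=\sum_bx_bv_b/p_b$. The values $\psi_\ell$ of $\psi$ at the leaf messages are independent and centered, with a common variance $\sigma^2$. The complete score in direction $v$ is $\sum_\ell\psi_\ell$. It has variance $\lambda^L\sigma^2$ and is orthogonal to $s_L$.

We have $\psi(H_L)=\sum_\ell w_\ell\psi_\ell$, where $w_\ell$ is the product of the reciprocal degrees of the ancestors of leaf $\ell$. By recursion on depth,

$$\mathbb E\sum_\ell w_\ell=(1-e^{-\lambda})^L,\qquad\mathbb E\sum_\ell w_\ell^2=\mathbb E[N^{-1};N>0]^L\sim\lambda^{-L}.$$

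The correlation between $\psi(H_L)$ and the complete score thus tends to one. So the composition block of $\mathrm{Id}-E_L$ tends to zero. This matrix is bounded and positive semidefinite, so its mixed entries tend to zero as well. □
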